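# Giant cluster and isolated weights in the Ising perceptron: the exact range of coexistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obuchi and Kabashima predicted that the solutions of the Ising perceptron are shared equally between one giant cluster and exponentially many isolated weights. We determine when this picture holds, for $N$ weights, $M$ Gaussian patterns, zero margin and clusters defined by single spin flips. For every $M=M(N)$, with high probability, all but a vanishing fraction of the solutions are isolated or lie in the largest cluster. The two populations exchange dominance at $M_{\rm c}\approx1.312\sqrt N\log N$. They are comparable only in a window of width of order $\sqrt{N\log N}$, across which their shares follow the Gaussian distribution function. For $\sqrt N\log^3N\le M\le\alpha_0N$, where $\alpha_0$ is a small constant, the largest cluster holds a fraction $\exp\{-\Theta(N\alpha^2/\log(1/\alpha))\}$ of the solutions, with $\alpha=M/N$. This gives the order of the correction to the predicted generating function of cluster sizes at small $\alpha$.

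## 1. Introduction

When the solutions of a random constraint satisfaction problem split into clusters of sizes $Q_\gamma$, the splitting is summarized by

$$g_N(x)=\frac1N\log\sum_\gamma Q_\gamma^x\qquad(x\ge0).\tag{1}$$

Here $g_N(0)$ measures the number of clusters and $s_N=g_N(1)$ is the entropy. The slope at large $x$ is the entropy of the largest cluster. For the Ising perceptron below capacity, Obuchi and Kabashima [1] obtained from a replica calculation the limiting form

$$g(x)=s\max\{1,x\}.\tag{2}$$

They interpreted it as the coexistence, on equal terms, of one giant cluster and exponentially many clusters of size one.

Later work treated the two populations separately. The isolation of typical solutions at fixed $\alpha=M/N$ was predicted in [2, 3] and proved for the symmetric perceptron in [4, 5]. Gong and Li [6] recently proved it for the present, asymmetric, model. Their bounds imply that (2) cannot be exact at fixed $\alpha$.

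On the other side, rare dense regions of solutions were predicted in [7]. Abbe, Li and Sly [8] constructed, for $\pm1$ patterns and small $\alpha$, a cluster of nearly maximal diameter. They also showed that almost all solutions with a fixed positive margin lie in clusters of linear diameter. Chains of nearby solutions have been studied by methods of statistical physics in [9].

These results do not say whether the coexistence described in [1] ever occurs, or whether clusters of intermediate size take over before the solutions become isolated. Nor do they determine the size of the error in (2). We prove the following.

* For every $M$, the largest cluster and the isolated solutions together contain almost all solutions. Their shares are explicit, and both are of order one exactly in a window around $1.312\ldots\sqrt N\log N$ (theorem 1).
* For small $\alpha$, the function $g_N$ stays flat beyond $x=1$ and starts to rise at $x=1+\Theta(\alpha^2/\log(1/\alpha))$ (theorem 2).

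The upper bounds in theorem 2 follow from an inequality of [6]. The new results are theorem 1 and the matching lower bound on the largest cluster.

The mechanism behind theorem 1 is that the first flip is the hardest. An admissible flip tends to push the nearly violated constraints away from violation, so later flips are easier to find. A typical solution that can move at all therefore reaches a core of well-satisfied solutions, and this core is connected.

Section 2 defines the model. Section 3 states the tools, most of which are derived in the appendices. Section 4 states and proves the two theorems. Section 5 comments on the numerical experiments of [1], and section 6 is a summary.

## 2. Model definition

After the labels are absorbed, the patterns $x_1,\dots,x_M$ are independent standard Gaussian vectors in $\mathbb R^N$. The *fields* of a weight $S\in\{\pm1\}^N$ are

$$h_\mu(S)=\tfrac12\,x_\mu\cdot S .$$

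Flipping spin $i$ adds to $h=(h_\mu)_\mu$ the vector $y_i=y_i(S)$ with entries $y_{\mu i}=-S_ix_{\mu i}$. Note that $\sum_iy_i=-2h$.

A weight is a *solution* if all its fields are positive, and $Z$ is the number of solutions. A *cluster* is a connected component of the solutions under single flips. Let $w_{\rm iso}$ be the fraction of solutions that are isolated. Let $w_{\max}$ be the fraction in the largest cluster, set to zero if all solutions are isolated. Fractions of solutions and averages over solutions are zero when $Z=0$.

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and put

$$\alpha=\frac MN,\qquad L=\log N,\qquad \Gamma=\log\frac1\alpha,\qquad \rho=M\sqrt{\frac8{\pi N}} .$$

With $\ell(h)=-\log\Phi(h)$, define

$$a=\int_0^\infty\ell(h)\,dh\approx0.4775,\qquad b=\int_0^\infty\ell(h)^2\,dh\approx0.1831 .$$

All limits are taken as $N\to\infty$ along an arbitrary sequence $M=M(N)\ge1$ in the stated range. "Whp" means with probability tending to one. The letters $c,C$ denote positive absolute constants that may change from line to line. The absolute constant $\alpha_0>0$ is chosen small enough at the end.

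## 3. Formalism

### 3.1. A connected core

The first tool is a sufficient condition for membership of one particular cluster. It is proved in appendix A.

**Proposition 1.** *Let $M\le\alpha_0N$. Whp a single cluster $\mathcal C$ contains*

*(i) every $S$ with $\min_\mu h_\mu\ge L^2$ and $\sum_\mu h_\mu^{-2}\le10^{-7}$;*

*(ii) all but at most $2^Ne^{-3M}$ of the $S$ with $\min_\mu h_\mu\ge L^2$ and $\sum_\mu h_\mu^{-2}\le10^{-3}\,\Gamma$.*

### 3.2. Small fields of typical solutions

Put $B=L^{15}$, and call a pattern and its field *tight* for a solution $S$ if $h_\mu(S)\le B$. The next statement is proved in appendix B.

**Proposition 2.** *Let $M\le10\sqrt NL$. Draw the patterns, and then draw $S,S'$ independently and uniformly from the solutions.*

*(i) Uniformly over measurable $F:(0,\infty)\to[0,1]$,*
$$\mathbb E\sum_\mu F(h_\mu(S))\le2\rho\int_0^\infty F+o(1).$$

*(ii) Up to $o(1)$ in total variation, the tight fields of $S$ form a Poisson process of intensity $\rho$ on $(0,B]$ and, given these fields, the corresponding rows $(y_{\mu i})_{i\le N}$ are independent standard Gaussian vectors conditioned to sum to $-2h_\mu$.*

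*(iii) Up to $o(1)$ in total variation, the tight fields of $S$ are independent of those of $S'$.*

### 3.3. Two counting estimates

The first estimate, also proved in appendix B, supplies many weights to which proposition 1(ii) applies.

**Lemma 3.** *Let $M\le\alpha_0N$. Then $Z\ge2^Ne^{-2M}$ whp. Suppose also that $M\ge\sqrt N$, that $H\to\infty$, and that $\kappa=2H/\sqrt N$ lies in $[\alpha^2,1/10]$. Then whp at least*
$$\tfrac12\max\{Ze^{-6\kappa M},\,2^Ne^{-2M}\}$$
*weights satisfy $\min_\mu h_\mu>H$ and $\sum_\mu h_\mu^{-2}\le10\rho/H$.*

The second is due to Gong and Li [6, section 2]. We include a short proof of the form that we need.

**Lemma 4.** *Let $p_d$ be the fraction of solutions that have another solution at Hamming distance exactly $d$. For all $M$ and $1\le d\le N$,*

$$\mathbb E\,p_d\le3\sqrt M\binom Nd\exp\Big(-\frac M\pi\sqrt{d/N}\Big).\tag{3}$$

*Proof.* Let the number of patterns be Poisson with mean $M$, and fix $S,S'$ at distance $d$. A pattern accepts $S$ and rejects $S'$ with probability
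$$\theta=\frac{\arccos(1-2d/N)}{2\pi}\ge\frac{\sqrt{d/N}}\pi.$$
Such patterns are absent with probability $e^{-M\theta}$, independently of the other patterns. Deleting them does not affect whether $S$ is a solution, and it cannot decrease $Z$. Hence
$$\mathbb E\big[Z^{-1};\,S,S'\text{ are solutions}\big]\le e^{-M\theta}\,\mathbb E\big[Z^{-1};\,S\text{ is a solution}\big].$$
Sum over $S$ and $S'$. The Poisson variable equals $M$ with probability at least $1/(3\sqrt M)$, which gives (3). ∎

## 4. Theoretical results

### 4.1. Coexistence at $M_{\rm c}=1.312\ldots\sqrt N\log N$

**Theorem 1.** *Let $M=M(N)\ge1$ be arbitrary, and put*
$$t=\frac{a\rho-\log N}{\sqrt{b\rho}} .$$
*For every $\varepsilon>0$,*
$$\mathbb P\Big(Z>0\ \text{ and }\ |w_{\rm iso}-\Phi(t)|+|w_{\max}-\Phi(-t)|>\varepsilon\Big)\to0 .$$

In particular, fix $\tau\in\mathbb R$ and take

$$M=\frac1a\sqrt{\frac{\pi N}8}\Big(\log N+(\tau+o(1))\sqrt{(b/a)\log N}\Big).\tag{4}$$

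Then $Z=2^{N-o(N)}$ whp. Asymptotically, a fraction $\Phi(\tau)$ of the solutions are isolated and a fraction $1-\Phi(\tau)$ form one cluster. Below this window almost all solutions are connected to each other, and above it almost all are isolated.

*Proof.* If $M\ge10\sqrt NL$, then $t\to\infty$ and (3) gives $\mathbb Ep_1\to0$, which is the claim. We therefore assume $M\le10\sqrt NL$, so that $\rho\le16L$. Passing to a subsequence, we also assume that $a\rho/L$ converges.

Let $S$ be a uniformly chosen solution. By proposition 2(ii), events that concern only its tight rows may be estimated in the Poisson model. The relevant quantity is
$$\Lambda(S)=\sum_{\mu\ \rm tight}\ell(h_\mu(S)).$$

**Step 1: large $\Lambda$ forces isolation.** Given the tight fields, $y_{\mu i}$ is Gaussian with mean $-2h_\mu/N$ and variance $1-1/N$. Flip $i$ therefore keeps all tight fields positive with probability
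$$\prod_{\mu\ \rm tight}\Phi\Big(h_\mu\frac{1-2/N}{\sqrt{1-1/N}}\Big)\le e^{-\Lambda}.$$
A union bound over $i$ gives

$$\mathbb P\big(\Lambda\ge L+L^{1/4},\ S\text{ is not isolated}\big)\to0.\tag{5}$$

**Step 2: later flips are easier than the first.** We shall keep the small fields above a wall that advances by a small amount $v>0$ at each flip. The distance of one field from the wall then evolves on $(0,\infty)$ by the kernel
$$\mathcal K(z,dz')=\frac{\varphi(z'-z+v)}{\Phi(z-v)}\,dz' .$$
Related recursions for the fields appear in the nonrigorous analysis of [9].

Let $\nu(dz)=e^{-2vz}dz$ and $\ell_v(z)=\ell(z-v)$. We claim that there is $\eta>0$ such that, for all small $v$,

$$\nu(\mathcal K^j\ell_v)\le a-\eta\qquad\text{for every }j\ge1.\tag{6}$$

The function $A(z,z')=e^{-2vz}\varphi(z'-z+v)$ is symmetric. Hence, for bounded $F$,
$$\nu(F)-\nu(\mathcal KF)=\frac12\iint A(z,z')\,[F(z)-F(z')]\Big[\frac1{\Phi(z-v)}-\frac1{\Phi(z'-v)}\Big]dz\,dz' .$$
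The integrand is nonnegative when $F$ is decreasing. The family $\mathcal K(z,\cdot)$ has monotone likelihood ratio, so $\mathcal K$ maps decreasing functions to decreasing functions. Thus $\nu(\mathcal K^j\ell_v)$ is nonincreasing in $j$.

For $F=\ell_v$, the square $(0,1)^2$ alone contributes at least a constant $2\eta>0$, uniformly for small $v$. Since $\nu(\ell_v)\le a+v$, we obtain (6).

**Step 3: small $\Lambda$ allows escape to the core.** Suppose that $\lim a\rho/L\le1$. We show that

$$\mathbb P\big(\Lambda\le L-L^{1/4},\ \text{and $S$ is isolated or }S\notin\mathcal C\big)\to0.\tag{7}$$

Whp there are at most $L^{17}$ tight rows. We use only their first $n=\lfloor N/L^{20}\rfloor$ entries. Given its field, these entries of a row are Gaussian with mean $-2h_\mu\mathbf 1/N$ and covariance $I-\mathbf 1\mathbf 1^{\sf T}/N$. Their relative entropy with respect to the standard Gaussian is at most $2B^2/N+(n/N)^2=o(L^{-17})$. By Pinsker's inequality we may treat all these entries as independent standard Gaussians, independent of the fields.

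Put $T=\lceil L^{14}\rceil$ and $v=L^{-9}$. Split the $n$ indices into $T$ batches, each of size at least $N/L^{35}$. Call a row *active* if its initial field is at most $L^8$. At step $j=1,\dots,T$, flip the first spin of batch $j$ that leaves every active field above $jv$.

For the analysis, extend each batch by infinitely many independent Gaussian columns, and say that the procedure *fails* if it uses one of them. The selection rule is a product of conditions on individual active rows. Consequently the distances $z_\mu(j)=h_\mu(j)-jv$ of the active rows are independent Markov chains with kernel $\mathcal K$. The other tight fields perform standard Gaussian random walks. At step $j+1$, a column is acceptable with conditional probability $e^{-\Lambda_j}$, where
$$\Lambda_j=\sum_{\mu\ \rm active}\ell_v(z_\mu(j)).$$

For $j=0$ we have $\mathbb E(\Lambda_0-\Lambda)_+\le\rho\int_0^\infty(\ell_v-\ell)\le\rho v\to0$.

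For $j\ge1$, the points $z_\mu(j)$ form a Poisson process whose intensity is at most $\rho e^{2vL^8}\nu\mathcal K^j$. Since $vL^8\to0$, (6) gives $\mathbb E\Lambda_j\le(1-2\eta')L$ for a constant $\eta'>0$. The summands lie in $[0,1]$, so
$$\mathbb Ee^{\theta\Lambda_j}\le\exp\{(e^\theta-1)\mathbb E\Lambda_j\}\qquad(\theta>0).$$
Taking $\theta$ small gives $\mathbb P(\Lambda_j>(1-\eta')L)\le N^{-c}$, and this can be summed over $j\le T$.

Thus, outside an event of probability $o(1)$, the inequality $\Lambda\le L-L^{1/4}$ implies $\Lambda_j\le L-\frac12L^{1/4}$ for all $j<T$. The probability of failing at a step where the latter bound holds is at most
$$T\exp\big(-L^{-35}e^{L^{1/4}/2}\big)=o(1).$$

It remains to check the other rows and the endpoint. Whp the following statements hold.

* There are at most $L^{19/2}$ active rows. Their fields stay positive and end above $Tv\ge L^5$.
* No other tight field ever moves by more than $L^8/2$. The maximal inequality bounds the probability of the contrary by $2L^{17}e^{-L^{16}/(8T)}+o(1)$.
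* No remaining field moves by more than $T\max|x_{\mu i}|\le CT\sqrt L\le B/2$.

Every inactive field therefore keeps at least half of its initial value, and the path consists of solutions. At its endpoint all fields exceed $L^2$, and
$$\sum_\mu h_\mu^{-2}\le L^{-1/2}+4\sum_{\mu:\,h_\mu(S)>L^8}h_\mu(S)^{-2}.$$
The last sum has mean $o(1)$ by proposition 2(i). Proposition 1(i) places the endpoint in $\mathcal C$, which proves (7).

**Step 4: the two shares.** In the Poisson model, $\Lambda$ has mean $a\rho+o(1)$, variance $b\rho+o(1)$ and bounded summands. Therefore
$$\mathbb P(\Lambda\ge L+L^{1/4})=\Phi(t)+o(1),\qquad \mathbb P(\Lambda\le L-L^{1/4})=\Phi(-t)+o(1).$$
This follows from the central limit theorem if $a\rho/L\to1$, and from Chebyshev's inequality otherwise. In particular, (7) also holds when $\lim a\rho/L>1$.

Let $w_+$ and $w_-$ be the fractions of solutions in these two events. By proposition 2(iii), $\mathbb Ew_\pm^2=\Phi(\pm t)^2+o(1)$. Hence $w_\pm-\Phi(\pm t)\to0$ in probability. By (5) and (7), $w_{\rm iso}\ge w_+-o(1)$ and $w_{\max}\ge w_--o(1)$ in probability. Since $w_{\rm iso}+w_{\max}\le1$, the theorem follows. ∎

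### 4.2. The largest cluster and the generating function beyond $M_{\rm c}$

**Theorem 2.** *There are absolute constants $\alpha_0,c,C>0$ with the following property. Let $\sqrt N\log^3N\le M\le\alpha_0N$ and $\delta=\alpha^2/\log(1/\alpha)$. Then whp*

$$e^{-C\delta N}\le w_{\max}\le e^{-c\delta N}.\tag{8}$$

*Moreover, for every fixed $x\ge0$,*

$$s_N\max\Big\{1,\frac x{1+C\delta}\Big\}-o(1)\le g_N(x)\le s_N\max\Big\{1,\frac x{1+c\delta}\Big\}+o(1),\tag{9}$$

*where the errors tend to zero in probability.*

Within this range, the prediction (2) is therefore asymptotically correct if and only if $\alpha\to0$.

*Proof.* Take $H=10^4\rho/\Gamma$ in lemma 3. Then $H\ge L^2$. Also $\kappa$ is a constant multiple of $\alpha/\Gamma$, so it lies in $[\alpha^2,1/10]$ when $\alpha_0$ is small. The weights counted in lemma 3 satisfy the conditions of proposition 1(ii), and the exceptions form a fraction at most $2e^{-M}$ of them. Hence
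$$|\mathcal C|\ge\tfrac14Ze^{-6\kappa M}\ge Ze^{-C\delta N},$$
which is the lower bound in (8).

For the upper bounds, put $J_d=M\sqrt{d/N}$ and $d_*=\lfloor N\alpha^2/(100\Gamma)^2\rfloor$. Then $J_1\ge L^3$ and $J_{d_*}\ge\delta N/200$. For $d\le d_*$ we have $\sqrt{d/N}\log(eN/d)\le\alpha/20$. A Hamming ball of radius $d$ thus has at most $(eN/d)^d\le e^{J_d/20}$ points, and (3) gives
$$\mathbb Ep_d\le e^{-J_d/5}\qquad(1\le d\le d_*).$$

Let $d$ be the largest distance from a non-isolated solution $S$ to a member of its cluster. If $d<d_*$, then $S$ is counted in $p_d$ and its cluster has at most $e^{J_d/20}\le e^M$ elements. Otherwise $S$ is counted in $p_{d_*}$. Thus $w_{\max}\le\max\{p_{d_*},e^M/Z\}$. Markov's inequality and lemma 3 give the upper bound in (8).

With $x_0=1+\delta/1000$, the same classification gives
$$\frac1Z\sum_\gamma Q_\gamma^{x_0}\le1+\sum_{1\le d<d_*}p_d\,e^{J_d/20}+2^{\delta N/1000}p_{d_*}.$$
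The last two terms have mean $o(1)$. The number of clusters is at least $(1-p_1)Z$. By monotonicity, $g_N(x)=s_N+o(1)$ on $[0,x_0]$.

For $x\ge x_0$ we have $g_N(x)\le(x/x_0)g_N(x_0)$. Finally, (8) gives $g_N(x)\ge x(s_N-C\delta)$, and $s_N\ge1/2$ whp. Together these bounds prove (9). ∎

## 5. Comparison with numerical experiments

The enumerations in [1] use $\alpha=1/2$ and $14\le N\le24$, and they show a prominent large cluster. At $N=24$, formula (4) with $\tau=0$ gives $M_{\rm c}\approx20$, whereas the experiment has $M=12$. The line $M=N/2$ does not rise above $M_{\rm c}$ until $N\approx190$.

This suggests that the systems accessible to enumeration lie on the connected side of the transition. The comparison uses an asymptotic formula at small $N$, so it is only an indication.

## 6. Summary

For Gaussian patterns at zero margin, one giant cluster and the isolated weights account for almost all solutions at every $M$. They have comparable mass exactly in the window (4). At small fixed $\alpha$ the giant cluster persists, but its entropy falls short of the total by order $\alpha^2/\log(1/\alpha)$.

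We have not determined the constant in (8) or the size of the largest cluster near capacity. Proposition 1 also leaves open whether there is only one cluster of nearly maximal diameter, a question raised in [8].

## Appendix A. Derivation of proposition 1

### A.1. Properties of the patterns

Whp the following three statements hold.

**(G1)** For every $\mu$ and every nonempty $D\subset\{1,\dots,N\}$,
$$\sum_{i\in D}x_{\mu i}^2\le20|D|\log(eN/|D|).$$

**(G2)** For every unit vector $\omega\in\mathbb R^M$, we have $\sum_i|\omega\cdot y_i|\ge N/4$. This sum does not depend on $S$.

**(G3)** All but $2^Ne^{-3M}$ weights are *regular*. Here $S$ is regular if, for all unit vectors $\omega,\omega'$ with nonnegative entries, at least $\alpha^{1/4}N/2$ indices $i$ satisfy

$$\omega\cdot y_i(S)\ge\tfrac12\sqrt\Gamma,\qquad\sum_\mu\omega'_\mu(x_{\mu i}^2-1)\le4\Gamma.\tag{A.1}$$

For (G1), use $\mathbb P(\chi_n^2>u)\le2^{n/2}e^{-u/4}$. For each $\mu$ and each $n=|D|$, the union bound over $D$ is at most $(eN/n)^{-3n}\le N^{-3}$.

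For the other two we use the uniform law of large numbers [10, theorem 8.3.23]. For $N$ independent samples and a class of sets of VC dimension $m$, the largest deviation of an empirical frequency from its probability has mean at most $C\sqrt{m/N}$. By the bounded difference inequality, it exceeds its mean by $u$ with probability at most $e^{-2Nu^2}$. Our sets are unions or intersections of two half-spaces in the variables $(y_{\mu i},y_{\mu i}^2)_\mu$, so $m\le CM$.

Property (G2) follows because $\mathbb P(|\omega\cdot y_i|\ge1)>0.31$.

For (G3), fix $S$. The first inequality in (A.1) has probability at least $2\alpha^{1/4}$ when $\alpha_0$ is small. For nonnegative unit $\omega'$, the sum in the second exceeds $2\sqrt u+2u$ with probability at most $e^{-u}$ [11, lemma 1]. The second inequality therefore fails with probability at most $\alpha$, and (A.1) has probability at least $\alpha^{1/4}$.

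Since $C\sqrt\alpha\le\alpha^{1/4}/4$, the weight $S$ is irregular with probability at most $e^{-\sqrt{NM}/8}=o(e^{-3M})$. Markov's inequality gives (G3).

The rest of this appendix is deterministic and assumes (G1)–(G3).

### A.2. A barrier function

We use a moving barrier, an idea taken from Batson, Spielman and Srivastava [12]. For $\beta<\min_\mu h_\mu(S)$, put
$$z_\mu=h_\mu(S)-\beta,\qquad f(z)=z^{-2}+L^4z^{-4},\qquad V_\beta(S)=\sum_\mu f(z_\mu).$$
Let $\lambda_\mu=|f'(z_\mu)|$ and $\omega=\lambda/|\lambda|$, where $|\cdot|$ is the Euclidean norm. Let $S^i$ denote $S$ with spin $i$ flipped.

Suppose that $V_\beta(S)\le L$. Then $z_\mu\ge L^{3/4}$, while $|x_{\mu i}|\le C\sqrt L$ by (G1). Every flip thus changes each $z_\mu$ by a factor $1+o(1)$, and in particular keeps it positive. Since $f''(z)\le5|f'(z)|/z$, Taylor's formula and the Cauchy–Schwarz inequality give

$$V_\beta(S^i)-V_\beta(S)\le|\lambda|\Big(-\omega\cdot y_i+3\sum_\mu\frac{\omega_\mu}{z_\mu}x_{\mu i}^2\Big),\qquad\sum_\mu\frac{\omega_\mu}{z_\mu}\le\sqrt{V_\beta(S)}.\tag{A.2}$$

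Put $V_*=10^{-6}$. If $V_\beta(S)\ge V_*$, then

$$|\lambda|\ge c/(M+L^6).\tag{A.3}$$

Indeed, if some $z_\mu<L^2$ then $|\lambda|\ge2L^{-6}$. Otherwise $\sum z_\mu^{-2}\ge V_*/2$, and Hölder's inequality gives $|\lambda|\ge2(\sum z_\mu^{-2})^{3/2}/M$.

### A.3. Descent from a regular weight

A weight as in proposition 1(i) already has $V_0\le V_*$. Let $S$ be a regular weight as in (ii), so that $V_0(S)\le\Gamma/500$. We connect it to a solution with $V_0\le V_*$.

While $V_0>V_*$, compute $\omega$ at the current weight, and let $\omega'$ be the unit vector proportional to $(\omega_\mu/z_\mu)_\mu$. Flip a spin $i$ that satisfies (A.1) and has not been flipped before. Its increment is still $y_i(S)$, and
$$3\sum_\mu\frac{\omega_\mu}{z_\mu}x_{\mu i}^2\le3\sqrt{\Gamma/500}+12\,\Gamma L^{-3/4}\le\tfrac14\sqrt\Gamma .$$
By (A.2) and (A.3), $V_0$ decreases by at least $c\sqrt\Gamma/(M+L^6)$.

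There can therefore be at most $C\sqrt\Gamma(M+L^6)$ steps. This is less than $\alpha^{1/4}N/2$ for small $\alpha_0$ and large $N$, so an unused index is always available.

### A.4. Raising the barrier

We show that a cluster containing a solution with $V_0\le V_*$ also contains one with

$$\min_\mu h_\mu\ge\frac N{40\sqrt M}\ge\frac{\sqrt N}{40\sqrt{\alpha_0}}.\tag{A.4}$$

For each $S$ there is a unique $\beta(S)<\min_\mu h_\mu(S)$ with $V_{\beta(S)}(S)=V_*$. Choose $S$ in the cluster to maximize $\beta=\beta(S)$. Then $\beta\ge0$. It suffices to show that $\beta\ge N/(40\sqrt M)$.

Suppose the contrary. Since $\lambda_\mu z_\mu\le4f(z_\mu)$, (A.3) gives
$$\omega\cdot h\le\beta\sqrt M+\frac{4V_*}{|\lambda|}\le\frac N{40}+C(M+L^6)\le\frac N{20}.$$
From (G2) and $\sum_iy_i=-2h$ we obtain
$$\sum_i(\omega\cdot y_i)_+=\tfrac12\sum_i|\omega\cdot y_i|-\omega\cdot h\ge0.075N .$$
On the other hand, (G1) gives
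$$3\sum_i\sum_\mu\frac{\omega_\mu}{z_\mu}x_{\mu i}^2\le60N\sqrt{V_*}=0.06N .$$

Summing (A.2) over the indices with $\omega\cdot y_i>0$, we find one with $V_\beta(S^i)<V_*$. All fields of $S^i$ exceed $\beta\ge0$, so $S^i$ lies in the same cluster. But $\beta(S^i)>\beta$, a contradiction.

### A.5. Joining two weights with large fields

It remains to connect any two weights $S,S'$ that satisfy (A.4). We order the necessary flips so that the fields stay within $C\sqrt N$, in the maximum norm, of the segment from $h(S)$ to $h(S')$. For small $\alpha_0$ such a path consists of solutions. The ordering comes from repeated halving, a standard device in discrepancy theory.

We use the partial colouring theorem of Lovett and Meka [13]. Let $v_1,\dots,v_m\in\mathbb R^n$ and $\xi_0\in[-1,1]^n$, and let $\theta\ge0$ satisfy $me^{-\theta^2/16}\le n/16$. Then some $\xi\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|v_j\cdot(\xi-\xi_0)|\le\theta|v_j|$ for all $j$. (Their approximation parameter has been sent to zero by compactness.)

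Let $D$ be a set of $n$ indices, and start from $\xi_0=0$. Apply the theorem repeatedly, on the $n'$ indices not yet coloured, to the $M$ rows of $y(S)$ and the all-ones vector. We may take $\theta=4\sqrt{\log(32N/n')}$. By (G1), one round changes each inner product by at most $18\sqrt{n'}\log(32N/n')$. Since $n'$ is at least halved in each round, we obtain a partition $D=D_+\cup D_-$ with

$$\big||D_+|-|D_-|\big|+\Big\|\sum_{i\in D_+}y_i-\sum_{i\in D_-}y_i\Big\|_\infty\le C\sqrt n\log\frac{32N}n.\tag{A.5}$$

If $n\ge N^{1/3}$, both parts have size at most $2n/3$.

Start with the set $D$ on which $S$ and $S'$ differ. Flip $D_+$ before $D_-$, and order each part recursively. Order sets of size below $N^{1/3}$ arbitrarily.

Each subdivision replaces a segment by two segments whose distance from it is at most the right-hand side of (A.5). The path therefore stays within
$$C\sqrt N\sum_{j\ge0}(2/3)^{j/2}(j+4)+CN^{1/3}\sqrt L\le C\sqrt N$$
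of the original segment. This proves proposition 1. ∎

## Appendix B. Derivation of proposition 2 and lemma 3

### B.1. Adding one pattern

Estimates of the following kind, and the truncated logarithm used in B.3, go back to Talagrand [14].

Let $\psi_0(z)=\mathbf 1\{z>0\}$, and for $0<\kappa\le1/10$ let $\psi_\kappa(z)=\mathbf 1\{z>\kappa\}e^{-\kappa^2/z^2}$. These functions are nondecreasing and satisfy $\psi_\kappa\le\psi_0$ and $\psi_\kappa(1)\ge1/2$. The Gaussian mean of $\psi_0-\psi_\kappa$ is at most $\kappa$.

Let $M\le\alpha_0N$. Let $\langle\cdot\rangle$ be a probability measure on the cube whose density with respect to the uniform measure is at most $e^{3M}$. For a fresh pattern $x$ and $0\le\kappa\le1/10$, put $Y=\langle\psi_\kappa(x\cdot S/\sqrt N)\rangle$. Then $\mathbb EY\ge0.4$, and we claim that

$$\mathbb P(|Y-\mathbb EY|>\varepsilon)\le2e^{-c\varepsilon^4/\alpha},\tag{B.1}$$
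$$\operatorname{Var}Y\le C\alpha,\tag{B.2}$$
$$\mathbb P(Y\le e^{-u})\le Ce^{-cu}\qquad(0\le u\le3M).\tag{B.3}$$

For a unit vector $\omega\in\mathbb R^N$, the uniform average of $e^{(\omega\cdot S)^2/4}$ is at most $\sqrt2$. Jensen's inequality then gives $\langle(\omega\cdot S)^2\rangle\le14M$.

To prove (B.1), bound $\psi_\kappa$ above and below by its averages over one-sided windows of length $\varepsilon/2$. These averages are $(2/\varepsilon)$-Lipschitz and change the mean by at most $\varepsilon/2$. The resulting functions of $x$ are $(2/\varepsilon)\sqrt{14\alpha}$-Lipschitz, so Gaussian concentration gives (B.1).

For (B.2), let $R=S\cdot S'/N$. The Hermite expansion shows that the terms for $S$ and $S'$ have covariance $c_\kappa R+O(R^2)$, with $0\le c_\kappa\le1$. For independent $S,S'$, both $\langle R\rangle$ and $\langle R^2\rangle$ are at most $14\alpha$.

For (B.3) we may assume that $u$ is large. Draw $n=\lfloor e^u/8\rfloor$ independent weights from $\langle\cdot\rangle$. The probability that two of them have overlap $R>1/2$ is at most $e^{9M-N/8}\le1/4$. Given $x$ with $Y\le e^{-u}$, the probability that one of them has $x\cdot S>\sqrt N$ is at most $2nY\le1/4$. Slepian's inequality therefore gives, for independent standard Gaussians $\zeta_j$,
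$$\tfrac12\,\mathbb P(Y\le e^{-u})\le\mathbb P\Big(\zeta_0+\max_{1\le j\le n}\zeta_j\le\sqrt2\Big)\le\Phi\big(\sqrt2-\sqrt{\log n}\big)+\Phi\big(\sqrt{\log n}\big)^n\le Cn^{-c}.$$

### B.2. Proof of proposition 2

Let $Z_m$ count the solutions of the first $m$ patterns. Let $\mathcal G$ be the event that $|2Z_m/Z_{m-1}-1|\le N^{-1/10}$ for all $m\le M$. As long as these inequalities hold, $Z_m\ge2^N3^{-m}$, so (B.1) applies to the next pattern. Since $\alpha\le10L/\sqrt N$, we get
$$\mathbb P(\mathcal G^c)\le\exp(-N^{1/20}).$$

For (i), exchangeability reduces the sum to $M$ times the term $\mu=M$. On $\mathcal G$ we have $Z_M\ge Z_{M-1}/3$. The field of a fixed weight has density at most $\rho/(2M)$. The expectation is thus at most $\frac32\rho\int F+M\,\mathbb P(\mathcal G^c)$.

If $M<N^{1/4}$, then whp there is no tight pattern in either model, and (ii) and (iii) follow. Assume now that $M\ge N^{1/4}$, and put $K=\lfloor L^{17}\rfloor$.

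Let $\sigma$ be an $r$-tuple of sampled solutions, with $r=1$ or $2$. Let $\mathcal O_\sigma$ be the set of patterns whose $r$ fields all exceed $B$. Let $\mathcal T_\sigma$ be the set of the other patterns whose $r$ fields are all positive. By (i), whp at most $K$ patterns lie in $\mathcal T_\sigma$. For $r=2$ we also restrict to $|S\cdot S'|\le N^{4/5}$. This fails with probability at most $\mathbb P(\mathcal G^c)+2\cdot3^Me^{-N^{3/5}/2}=o(1)$.

Let $k\le K$ and $E\subset\mathcal T_\sigma^k$. By exchangeability, the probability of sampling a given $\sigma$ with exactly $k$ patterns in $\mathcal T_\sigma$, whose list lies in $E$, is

$$\binom Mk\mathbb E\Big[Z_M^{-r};\ x_1,\dots,x_{M-k}\in\mathcal O_\sigma,\ (x_{M-k+1},\dots,x_M)\in E\Big].\tag{B.4}$$

Replace $Z_M$ here by $2^{-K}Z_{M-K}$. On $\mathcal G$ this changes the integrand by a uniform factor $1+o(1)$. Both before and after the replacement, $\mathcal G^c$ contributes at most $(K+1)(4M)^K\mathbb P(\mathcal G^c)=o(1)$ to the sum over $\sigma$ and $k$. The replacement therefore costs $o(1)$ in total variation.

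The last $K$ patterns can now be integrated out. Let $\mathsf G$ be the law of one pattern. Then $2^r\mathsf G(\mathcal O_\sigma)=1+O(N^{-1/5})$ and $\binom Mk=(1+o(1))M^k/k!$. Uniformly in $\sigma$, $k$ and $E$, the modified (B.4) thus equals
$$(1+o(1))\,q(\sigma)\,\frac{(2^rM)^k}{k!}\,\mathsf G^{\otimes k}(E),\qquad q(\sigma)=\mathbb E\big[Z_{M-K}^{-r};\ x_1,\dots,x_{M-K}\in\mathcal O_\sigma\big].$$

For each $\sigma$, this is proportional to the law of a Poisson process of intensity $2^rM\mathsf G$ on $\mathcal T_\sigma$, restricted to at most $K$ points. That process has mean size $O(\rho B)=o(K)$, so the restriction is negligible. The total mass in (B.4) tends to one. Hence, up to $o(1)$ in total variation, the patterns in $\mathcal T_\sigma$ form this Poisson process given $\sigma$.

For $r=1$ the fields have intensity $\rho e^{-2h^2/N}$ on $(0,B]$, which differs from $\rho$ by $o(1)$ in $L^1$. Given its field, a pattern has the conditioned Gaussian law. This proves (ii).

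For $r=2$, patterns tight for both weights have total intensity $O(MB^2/N)=o(1)$. Patterns tight only for $S$, and those tight only for $S'$, form independent Poisson processes. Each has field intensity $\rho(1+O(B/\sqrt N))$ on $(0,B]$, uniformly in $\sigma$. This proves (iii). ∎

### B.3. Proof of lemma 3

Consider at most $M$ patterns, each assigned a parameter $\kappa_\mu\in\{0,\kappa\}$, and put
$$F=\log\max\Big\{\sum_S\prod_\mu\psi_{\kappa_\mu}\big(x_\mu\cdot S/\sqrt N\big),\ 2^Ne^{-3M}\Big\}.$$
Let $F^-$ be the same quantity with one pattern removed, and let $u_0=F^--\log(2^Ne^{-3M})\in[0,3M]$. Put $U=F^--F$. If $u_0=0$, then $U=0$. Otherwise $U=\min\{-\log Y,u_0\}$, where $Y$ is as in B.1 for the measure weighted by the other patterns.

Condition on the other patterns. By (B.3), $\mathbb EU^4\le C$. By (B.1) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[(1+U)^2;\,Y<1/4\big]\le Ce^{-c/\alpha}.$$
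On $Y\ge1/4$, the quantity $U$ is a $4$-Lipschitz function of $Y$ bounded by $\log4$. For small $\alpha_0$ these facts and (B.2) have three consequences:

* $\mathbb EU\le3/2$;
* $\operatorname{Var}U\le C\alpha$;
* changing this pattern's parameter from $0$ to $\kappa\ge\alpha^2$ raises $\mathbb EU$ by at most $4\kappa+Ce^{-c/\alpha}\le5\kappa$.

The first gives $\mathbb EF\ge N\log2-3M/2$. The second and the Efron–Stein inequality give $\operatorname{Var}F\le CM^2/N$. Hence whp the truncation is inactive, and both $Z$ and
$$W=\sum_S\prod_{\mu\le M}\psi_\kappa\big(x_\mu\cdot S/\sqrt N\big)$$
are at least $2^Ne^{-2M}$.

Now change the $M$ parameters one at a time and use the third consequence. Since $M/\sqrt N=o(\kappa M)$, we get $W\ge Ze^{-6\kappa M}$ whp.

A weight contributes to $W$ only if $\min_\mu h_\mu>H$, and it then contributes $\exp(-H^2\sum_\mu h_\mu^{-2})\le1$. Since $10\rho H\ge7\kappa M$, the weights with $\sum_\mu h_\mu^{-2}>10\rho/H$ contribute at most $Ze^{-7\kappa M}\le W/2$ in total. At least $W/2$ weights therefore satisfy both conditions. ∎
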